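# Second-order asymptotics of trace-distance smoothing and of quantum channel simulation in diamond norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-relative entropy smoothed in trace distance behaves like the hypothesis testing relative entropy at error $1-\varepsilon$ for commuting states, but at error $1-\varepsilon^2$ for pure states. Its general second-order expansion has remained unknown. We determine this expansion for every pair of finite-dimensional states with finite relative entropy and every fixed $\varepsilon\in(0,1)$. We also determine it for the diamond-norm smooth max-information of every finite-dimensional channel, which gives the second-order term of the entanglement-assisted quantum reverse Shannon theorem in diamond norm. The limiting error is the trace distance from a Gaussian state of finitely many modes to the states supported on a half-line of one quadrature. For channels, the resulting coefficient is optimised over capacity-achieving inputs. The limit law is normal only in the commuting case. Its two tails have variances $V$ and $V+J$, where $V$ is the information variance and $J$ is a quantity of Fisher information type.

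## I. Introduction

Many second-order results in quantum information theory are proved by comparing a task with hypothesis testing and then applying the expansion [2, 3]
$$
D_H^{1-\varepsilon}(\rho^{\otimes n}\|\sigma^{\otimes n})=nD(\rho\|\sigma)+\sqrt{nV(\rho\|\sigma)}\,\Phi^{-1}(1-\varepsilon)+O(\log n).
$$
Here $V$ is the relative entropy variance and $\Phi$ is the standard normal distribution function. The comparison succeeds for the max-relative entropy smoothed in purified distance, with $\varepsilon^2$ in place of $\varepsilon$.

Regula, Lami and Datta [1] showed why it cannot succeed for the trace distance. For this smoothing they proved
$$
D_{\max}^{\sqrt\varepsilon}+\log\frac1\varepsilon\le D_H^{1-\varepsilon}\le D_{\max}^{\varepsilon-\mu}+\log\frac1\mu ,
$$
and showed that pure states require the square root while commuting states do not. Hypothesis testing thus only places the second-order coefficient between $\sqrt V\Phi^{-1}(1-\varepsilon)$ and $\sqrt V\Phi^{-1}(1-\varepsilon^2)$. Regula and Tomamichel [4] record its value as unknown. Expansions under trace distance are available for privacy amplification, which is governed by measured smoothing [4, 5], and for transformations of dichotomies with commuting targets [6].

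The same obstacle appears in channel simulation. The quantum reverse Shannon theorem [7, 8] identifies the rate of communication needed to simulate a channel in diamond norm, given free entanglement. The relevant one-shot quantity is a diamond-norm smoothing of the max-information [9]. The second-order term is known for classical channels [10]. For general quantum channels, the refinements we know of in the moderate deviation [11] and fixed error [12] regimes use the purified distance.

We solve both problems by identifying the object that replaces the normal distribution.

## II. Summary of main results

To a pair of states, or to a channel with a capacity-achieving input, we associate a Gaussian state $\omega$ and a quadrature $X$ (Section III). The quadrature describes the fluctuations of the log-likelihood ratio. We define
$$
\Lambda(r)=\inf\Big\{\tfrac12\|\omega-\varphi\|\ \Big|\ \varphi\text{ is a state supported on }X\le r\Big\},\qquad r_\varepsilon=\inf\{r\mid\Lambda(r)\le\varepsilon\}.
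$$
Fix $\varepsilon\in(0,1)$. Theorem 2 shows that, for finite-dimensional states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$,
$$
D_{\max}^\varepsilon(\rho^{\otimes n}\|\sigma^{\otimes n})=nD(\rho\|\sigma)+\sqrt n\,r_\varepsilon+o(\sqrt n).
$$
Theorem 2 and Corollary 10 show that the entanglement-assisted cost of simulating $n$ uses of a finite-dimensional channel, with diamond-norm error $\varepsilon$, is
$$
nC+\sqrt n\,\sup_\nu r_\varepsilon(\nu)+o(\sqrt n).
$$
Here $C$ is the entanglement-assisted capacity and $\nu$ ranges over the inputs achieving it. These inputs need not be unique or of full rank.

The function $\Lambda$ is the value of a convex problem built from a single copy. Theorem 3 describes it through the variance $V$ and a second number $J\in[0,V]$. For $V>0$:

- If $J=0$, then $r_\varepsilon=\sqrt V\Phi^{-1}(1-\varepsilon)$. This is exactly the commuting case.
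- If $J=V$, then $r_\varepsilon=\sqrt V\Phi^{-1}(1-\varepsilon^2)$. This includes pure states and all extreme channels.
- Otherwise $r_\varepsilon$ lies strictly between these values for every $\varepsilon$.

We have no closed form in the last case. In all three cases,
$$
r_\varepsilon=\sqrt{2(V+J)\log(1/\varepsilon)}+o(1)\qquad(\varepsilon\to0).
$$
For states, $4J$ is the quantum Fisher information of $\rho$ with respect to the generator $\log\sigma$.

The Gaussian limit of collective observables is classical [13] and underlies quantum local asymptotic normality [14]. To control all channel inputs at once, we combine it with a mean-field calculus in the spirit of Raggio and Werner [15]. Our constraint on the environment of a channel is the one that occurs in the channel estimation bound of Fujiwara and Imai [16]. The squeezed inputs in our converse have a counterpart in the work of Zhou and Jiang [17]. The converse also uses the geometric mean construction of [1].

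## III. Smooth divergences and their Gaussian models

### A. Definitions

Physical systems are finite-dimensional and logarithms are natural. Logarithms of positive semidefinite operators are set to zero on the kernel. Inequalities between maps refer to the completely positive order, and $\mathcal R_\tau=\operatorname{Tr}(\cdot)\,\tau$. We study
$$
\begin{aligned}
D_{\max}^\varepsilon(\rho\|\sigma)&=\min\{\log\lambda\mid\rho'\le\lambda\sigma,\ \tfrac12\|\rho-\rho'\|_1\le\varepsilon\},\\
I_{\max}^\varepsilon(\mathcal N)&=\min\{\log\lambda\mid\mathcal N'\le\lambda\mathcal R_\tau,\ \tfrac12\|\mathcal N-\mathcal N'\|_\diamond\le\varepsilon\},
\end{aligned}
$$
where $\rho',\tau$ are states and $\mathcal N'$ is a channel. Allowing subnormalised $\rho'$ changes the first quantity by at most $\log\frac1{1-\varepsilon}$ [1].

### B. Gaussian models

Let $\mathfrak h$ be a finite-dimensional complex Hilbert space, with inner product antilinear in the first argument. Its bosonic Fock space $\Gamma(\mathfrak h)$ has vacuum $\Omega$ and exponential vectors with $\langle\operatorname{Exp}f,\operatorname{Exp}g\rangle=e^{\langle f,g\rangle}$. The Weyl operators $W(f)=e^{iX(f)}$ satisfy
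$$
W(f)\operatorname{Exp}g=e^{-\|f\|^2/2+i\langle f,g\rangle}\operatorname{Exp}(g+if),\qquad W(f)W(g)=e^{-i\operatorname{Im}\langle f,g\rangle}W(f+g).\tag{1}
$$
For a real subspace $\mathcal K$, put $\mathcal K'=\{f\mid\operatorname{Im}\langle k,f\rangle=0\ \forall k\in\mathcal K\}$. We use three standard facts.

**(F1)** Araki's duality [18]: $\{W(k)\mid k\in\mathcal K\}'=\{W(f)\mid f\in\mathcal K'\}''$.

**(F2)** If $\mathcal K$ spans $\mathfrak h$ over $\mathbb C$, the vectors $W(k)\Omega$, $k\in\mathcal K$, have dense span. This follows from the analyticity of $\operatorname{Exp}$.

**(F3)** Let $\pi$ be a representation of a unital C\*-algebra $\mathfrak A$. Then $\pi(\mathfrak A)''$ is a direct summand of $\mathfrak A^{**}$ [19, Sec. III.2]. Restricting a positive functional $\varphi$ to this summand gives its *normal part* $\varphi^\pi$. This operation is additive and order-preserving, and $\varphi^\pi\circ\pi\le\varphi$. If $\omega$ is normal, then $(\omega\circ\pi)^\pi=\omega$.

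A **Gaussian model** is a triple $(\mathfrak h,\mathcal K,x)$ with $x\in\mathcal K'$. We regard $\mathcal K$ as the quadratures held by an environment. Let $\mathcal M$ be the algebra in (F1), and let $\omega$ be the vacuum state on it. Put $X=X(x)$ and $P_r=1_{(-\infty,r]}(X)\in\mathcal M$. Define
$$
\Lambda(r)=\inf\{\tfrac12\|\omega-\varphi\|\mid\varphi\text{ a normal state on }\mathcal M,\ \varphi(P_r)=1\},\tag{2}
$$
with $\Lambda(r)=1$ if $P_r=0$. Finally, set
$$
r_\varepsilon=\inf\{r\mid\Lambda(r)\le\varepsilon\},\qquad V=\|x\|^2,\qquad J=\min_{k\in\mathcal K}\|x-k\|^2 .
$$
Enlarging $\mathfrak h$ only adjoins a tensor factor in its vacuum state, so it does not change $\Lambda$. If $V=0$, then $\Lambda=1_{(-\infty,0)}$ and $r_\varepsilon=0$.

### C. The models of states and channels

Let $\mathcal N$ have Stinespring isometry $U:A\to BE$ and complementary channel $\mathcal N^c$. Let $\mathcal D$ be the set of states on $A$. We treat two cases together.

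- In the **channel case**, $C$ is the maximum of $I(\nu)=H(\nu)+H(\mathcal N\nu)-H(\mathcal N^c\nu)$ over $\mathcal D$, and $\mathcal O$ is the set of maximisers. For $\nu\in\mathcal O$ we write $\sigma=\mathcal N(\nu)$.
- In the **state case**, $A=\mathbb C$, the channel prepares $\rho$, and $\sigma$ is given. We put $C=D(\rho\|\sigma)$ and $\mathcal O=\mathcal D=\{1\}$.

By restricting the output space, we may assume $\mathcal N(1)>0$ in the first case and $\sigma>0$ in the second.

For $\nu\in\mathcal O$, regard $\psi=U\nu^{1/2}$ as a unit vector in $BER$, where $R$ is a copy of $\operatorname{supp}\nu$. Denote its marginals by $\rho_{BR}$, $\rho_R$ and $\rho_E$, and put
$$
L=\log\rho_{BR}-\log(\sigma\otimes\rho_R)-C .
$$
The model of $\nu$ is
$$
\begin{gathered}
\mathfrak h=\{Y:A\to BE\mid U^\dagger Y=0\},\qquad x_\nu=L\psi,\\
\mathcal K_\nu=\{h\psi\mid h\text{ Hermitian on }\operatorname{supp}\rho_E,\ U^\dagger hU=0\},
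\end{gathered}\tag{3}
$$
with the Hilbert–Schmidt inner product. Its variance is $V_\nu=V(\rho_{BR}\|\sigma\otimes\rho_R)$, which is bounded on $\mathcal O$. The number $\langle h\psi,L\psi\rangle$ is real because $h$ and $L$ commute. The next lemma, proved in the Appendix, shows that $x_\nu\in\mathfrak h$. Hence (3) is a Gaussian model.

> **Lemma 1.** Let $\nu\in\mathcal O$. Then:
>
> (a) $\sigma>0$.
>
> (b) $U$ maps $\ker\nu$ into $B\otimes\ker\rho_E$.
>
> (c) With $K_B=-\log\sigma$, there are Hermitian $K_A,K_E$ such that $\mathcal N^c(e^{-K_A})\le e^{-K_E}$ and the operator $\mathsf x=(K_B-K_E-C)U+UK_A$ satisfies $U^\dagger\mathsf x=0$ and $\mathsf x\nu^{1/2}=x_\nu$.

> **Theorem 2 (Second-order expansions).** Fix $\varepsilon\in(0,1)$. For finite-dimensional states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$,
> $$D_{\max}^\varepsilon(\rho^{\otimes n}\|\sigma^{\otimes n})=nD(\rho\|\sigma)+\sqrt n\,r_\varepsilon+o(\sqrt n).$$
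> For every finite-dimensional channel,
> $$I_{\max}^\varepsilon(\mathcal N^{\otimes n})=nC+\sqrt n\,\sup_{\nu\in\mathcal O}r_\varepsilon(\nu)+o(\sqrt n).$$
> The quantiles are those of the models (3).

The upper and lower bounds are Propositions 8 and 9.

## IV. The limit law

> **Theorem 3.** Consider a Gaussian model with $V>0$, and put $p_r=1-\Phi(r/\sqrt V)$.
>
> (a) $\Lambda$ is continuous and strictly decreasing, and $p_r\le\Lambda(r)\le\sqrt{p_r}$.
>
> (b) At any given $r$, the lower bound is attained if and only if $J=0$, and the upper bound if and only if $J=V$.
>
> (c) For $r\ge0$,
> $$\tfrac12\,e^{-\frac{Jr^2}{2(V+J)^2}}\,\Phi\Big(-\frac{r\sqrt V}{V+J}\Big)\le\Lambda(r)\le e^{-\frac{r^2}{2(V+J)}} .$$

The bounds in (c) differ by a factor $O(1+r)$, which gives the small-$\varepsilon$ formula of Section II. By (a), $1-\Lambda(r)$ is within a factor two of $\Phi(r/\sqrt V)$. So $1-\Lambda$ is a distribution function whose tails have variances $V$ and $V+J$, and it is normal only if $J=0$.

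The proof rests on a description of $\Lambda$ from the side of the environment.

> **Lemma 4.** For every Gaussian model,
> $$\Lambda(r)=\min\{\chi(1)\mid\omega\le\varphi+\chi,\ \varphi(1)\le1,\ \varphi(P_r^\perp)=0\},\tag{4}$$
> where $\varphi,\chi$ are positive normal functionals on $\mathcal M$. Moreover,
> $$\Lambda(r)=\min\{\|\zeta\|^2\mid\Omega=\sqrt S\,\xi+\sqrt{1-S}\,\zeta,\ \ \xi=P_r\xi,\ \|\xi\|\le1\},\tag{5}$$
> where $\xi,\zeta\in\Gamma(\mathfrak h)$ and $S\in\mathcal M'$ with $0\le S\le1$.

**Proof.** Suppose $P_r\ne0$, since otherwise (4) is trivial. A state in (2) is feasible in (4) with $\chi=(\omega-\varphi)_+$. Conversely, a feasible $\varphi$ in (4) can be increased to a state supported on $P_r$, whose distance from $\omega$ is at most $\chi(1)$. To see that the minimum exists, take a weak\* cluster point of a minimising sequence and pass to normal parts.

A decomposition as in (5) gives $\|m\Omega\|^2\le\|m\xi\|^2+\|m\zeta\|^2$ for all $m\in\mathcal M$. The vector functionals of $\xi$ and $\zeta$ are therefore feasible in (4).

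Conversely, let $(\pi_1,\xi_0)$ and $(\pi_2,\zeta_0)$ be the GNS representations of a feasible pair. The map $\pi_1(m)\xi_0\oplus\pi_2(m)\zeta_0\mapsto m\Omega$, extended by zero, is an intertwining contraction $(u_1,u_2)$. Put $S=u_1u_1^\dagger\in\mathcal M'$, so that $u_2u_2^\dagger\le1-S$. We can then write $u_1=\sqrt S\,v_1$ and $u_2=\sqrt{1-S}\,v_2$ with intertwining contractions $v_i$. Take $\xi=v_1\xi_0$ and $\zeta=v_2\zeta_0$. ∎

**Proof of Theorem 3.** Measuring $P_r$ gives $\Lambda(r)\ge p_r$. If $J=0$, then $P_r\in\mathcal M'$, and the choice $(S,\xi,\zeta)=(P_r,P_r\Omega,P_r^\perp\Omega)$ gives equality. All claims then follow, so assume $J>0$.

Write $x=k+y$, where $k$ is the point of $\mathcal K$ nearest to $x$. Then $iy\in\mathcal K'$ and $\langle y,x\rangle=\|y\|^2=J$.

*Upper bounds.* The quadrature $Y=X(k)$ is affiliated with $\mathcal M'$ and commutes with $X$. In the vacuum, $Y$ and $X-Y$ are independent centred normal variables with variances $V-J$ and $J$. Put $p=\Pr(X>r\mid Y)\in(0,1)$ and
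$$
S=\frac{1-\sqrt p}{1+\sqrt p},\qquad\xi=(1-p)^{-1/2}P_r\Omega,\qquad\zeta=(1-S)^{-1/2}(\Omega-\sqrt S\xi).
$$
Then $\|\xi\|=1$, and
$$
\Lambda(r)\le\|\zeta\|^2=\mathbb E\,\frac{1-2\sqrt{S(1-p)}+S}{1-S}=\mathbb E\sqrt p .
$$
By Jensen's inequality this is at most $\sqrt{p_r}$, with strict inequality if $J<V$. For $s\ge0$, the Chernoff bound $p\le e^{2s(Y-r)+2s^2J}$ gives $\mathbb E\sqrt p\le e^{-sr+s^2(V+J)/2}$. The choice $s=r/(V+J)$ proves the upper bound in (c).

*Lower bounds.* By (1), $\omega(W(i\theta y)e^{isX})=e^{-\theta^2J/2+is\theta J-s^2V/2}$. Fourier inversion gives
$$
\omega\big(W(i\theta y)P_r^\perp\big)=e^{-\theta^2J/2}\,\Phi\Big(\frac{\theta J-r}{\sqrt V}\Big).\tag{6}
$$
Every state in (2) vanishes on this contraction, so $2\Lambda(r)$ is at least (6). Taking $\theta=r/(V+J)$ completes (c).

Suppose $\Lambda(r)=p_r$, and take an optimal pair in (4). Then $\chi$ is supported on $P_r^\perp$, while $\varphi$ and $\varphi+\chi-\omega$ are supported on $P_r$. Hence $\omega(mP_r^\perp)=\omega(P_r^\perp m)$ for all $m$. This would make (6) even in $\theta$, which it is not.

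If $J=V$, then $ix\in\mathcal K'$, so $\mathcal M$ contains all operators on the mode $\mathbb Cx$. Write the vacuum of this mode as $\cos a\,e_0+\sin a\,e_1$, with unit vectors $e_0=P_re_0$ and $e_1=P_r^\perp e_1$. Test with the projection onto $\cos b\,e_0+\sin b\,e_1$, where $2b=a+\pi/2$. This gives
$$
\Lambda(r)\ge\cos^2(b-a)-\cos^2b=\sin a=\sqrt{p_r},
$$
and (b) follows.

*Continuity.* Conjugation by $W(i\delta x/2V)$ preserves $\mathcal M$ and shifts $X$ by $\pm\delta$. It moves $\omega$ by at most $|\delta|/(2\sqrt V)$ in trace distance. So $\Lambda$ is Lipschitz.

*Strict decrease.* Suppose $\Lambda(r)=\Lambda(r')$ with $r<r'$. Take a minimiser of (5) at $r$, and put $\zeta_1=(P_{r'}-P_r)\zeta$. For $t>0$, the vectors
$$
\xi+t\sqrt{S(1-S)}\,\zeta_1,\qquad\zeta-tS\zeta_1
$$
again decompose $\Omega$. The first is supported on $P_{r'}$ and has squared norm at most $1+O(t^2)$. Moving its excess weight into $\chi$ in (4) gives
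$$
\Lambda(r')\le\Lambda(r)-2t\langle\zeta_1,S\zeta_1\rangle+O(t^2).
$$
Thus $S\zeta_1=0$. Since $(P_{r'}-P_r)\Omega=\sqrt{1-S}\,\zeta_1$, the positive measure $\langle\Omega,S\,1_{(\cdot)}(X)\Omega\rangle$ vanishes on $(r,r')$.

The quadrature $Z=X(iy)$ commutes with $S$. It is normal with variance $J$ and mean $2sJ$ in the state $W(sx)\Omega$. Therefore
$$
|\langle\Omega,Se^{isX}\Omega\rangle|\le\|e^{sZ/2}\Omega\|\,\|e^{-sZ/2}W(sx)\Omega\|=e^{-s^2J/2}.
$$
So the measure has a real-analytic density, and it must vanish identically. Then $S\Omega=0$ and $1=\langle\Omega,\zeta\rangle\le\|\zeta\|$, which contradicts $\Lambda(r)<1$. ∎

## V. Achievability

We lift the decomposition (5) to $U^{\otimes n}$, with all estimates in operator norm. For $Y:A\to BE$, write $\mathcal T_Y=\operatorname{Tr}_EY(\cdot)Y^\dagger$.

### A. A smoothing lemma for isometries

> **Lemma 5.** Let $K_A,K_B,K_E$ be Hermitian, with $\tau=e^{-K_B}$ a state and $\mathcal N^c(e^{-K_A})\le e^{-K_E}$. Put $\mathcal L(Y)=(K_B-K_E)Y+YK_A$. If $g$ is smooth with compact support in $(-\infty,\ell]$, then
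> $$\mathcal T_{g(\mathcal L)U}\le(\|g\|_\infty+\|g'\|_\infty)^2\,e^\ell\,\mathcal R_\tau .$$

**Proof.** Let $N(Y)=\|\operatorname{Tr}_BYY^\dagger\|^{1/2}$. This is the operator norm of $Y$ viewed as a matrix between $E$ and $BA$, so $N(Y)^2$ is also the norm of the Choi matrix of $\mathcal T_Y$. Hence $\mathcal T_Y\le N(\tau^{-1/2}Y)^2\mathcal R_\tau$. The norm $N$ is invariant under $e^{is\mathcal L}$.

Put $Y_0=e^{K_E/2}Ue^{-K_A/2}$ and $\phi(t)=e^{t/2}g(t)=\int\hat\phi(s)e^{ist}ds$. By assumption $N(Y_0)\le1$, and $\tau^{-1/2}g(\mathcal L)U=\phi(\mathcal L)Y_0$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$
N(\phi(\mathcal L)Y_0)^2\le\|\hat\phi\|_1^2\le\tfrac12\big(\|\phi\|_2^2+\|\phi'\|_2^2\big)\le(\|g\|_\infty+\|g'\|_\infty)^2e^\ell.\qquad∎
$$

The hypotheses pass to tensor powers, with each $K$ replaced by its sum over the copies. We write $\mathcal L_n$ for the resulting map.

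### B. A central limit theorem in operator norm

Call a sequence *elementary* if it has the form
$$
T_n=\big(U+F/\sqrt n+F'_n/n\big)^{\otimes n},\qquad U^\dagger F=0,\quad F'_n\to F'.
$$
Its *symbol* is the continuous function $T:\mathcal D\to\Gamma(\mathfrak h)$ given by
$$
T(\nu)=e^{\operatorname{Tr}\nu U^\dagger F'}\operatorname{Exp}(F\nu^{1/2}).
$$
In particular, $U^{\otimes n}$ has symbol $\Omega$. We extend symbols linearly.

> **Lemma 6.** Every finite linear combination of elementary sequences satisfies
> $$\lim_n\|T_n\|=\max_{\nu\in\mathcal D}\|T(\nu)\|.$$

**Proof.** In the product of an adjoint elementary factor with another elementary factor, the terms of order $n^{-1/2}$ vanish. So $T_n^\dagger T_n=\sum_jc_j(1+b_{j,n}/n)^{\otimes n}$ with $b_{j,n}\to b_j$, and $\sum_jc_je^{\operatorname{Tr}\nu b_j}=\|T(\nu)\|^2$. Evaluating on $\nu^{\otimes n}$ gives the lower bound.

For the upper bound, choose permutation-invariant states $\theta_n$ attaining $\|T_n^\dagger T_n\|$. Every subsequence has a further subsequence along which all $k$-body marginals $\theta_n^{(k)}$ converge. By the quantum de Finetti theorem [20], the limits equal $\int\nu^{\otimes k}d\mu(\nu)$ for one probability measure $\mu$. If $b_n\to b$, dominated convergence gives
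$$
\operatorname{Tr}\theta_n(1+b_n/n)^{\otimes n}=\sum_k\binom nkn^{-k}\operatorname{Tr}\theta_n^{(k)}b_n^{\otimes k}\longrightarrow\int e^{\operatorname{Tr}\nu b}d\mu(\nu).
$$
Along this subsequence, $\|T_n\|^2\to\int\|T(\nu)\|^2d\mu(\nu)$. ∎

Symbols are therefore well defined. They extend, together with Lemma 6, to the closure $\mathfrak T$ of the elementary span in the seminorm $\limsup_n\|T_n\|$.

A bounded sequence $a_n$ of operators on $E^n$ is a *multiplier* with symbol $a(\nu)$ if, for every $T\in\mathfrak T$, the sequence $a_nT_n$ lies in $\mathfrak T$ and has symbol $a(\nu)T(\nu)$. We require $a(\nu)$ to be bounded and strongly continuous in $\nu$. Four rules will be used.

**(R1)** If $h$ is Hermitian on $E$ and $U^\dagger hU=0$, then $(e^{ih/\sqrt n})^{\otimes n}$ is a multiplier with symbol $W(hU\nu^{1/2})$. Indeed, it sends $(F,F')$ to $(F+ihU,\ F'+ihF-h^2U/2)$, in agreement with (1).

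**(R2)** For Hermitian $b$ on $E$, the sequence $(e^{b/n})^{\otimes n}$ is a multiplier with scalar symbol $e^{\operatorname{Tr}b\,\mathcal N^c(\nu)}$. For Hermitian $b$ on $A$, right multiplication by $(e^{b/n})^{\otimes n}$ multiplies symbols by $e^{\operatorname{Tr}b\nu}$.

**(R3)** Multipliers form an algebra. If $a_n$ and its symbol are Hermitian and $f$ is continuous, then $f(a_n)$ is a multiplier with symbol $f(a(\nu))$. This follows by polynomial approximation.

**(R4)** Let $\mathcal L$ be as in Lemma 5, let $g\in C_c^\infty(\mathbb R)$, and put $m(\nu)=\operatorname{Tr}\nu U^\dagger\mathcal L(U)$. Then
$$
g(\mathcal L_n/n)\,U^{\otimes n}\in\mathfrak T\quad\text{has symbol}\quad g(m(\nu))\,\Omega.\tag{7}
$$
If $\mathsf x=\mathcal L(U)-CU$ satisfies $U^\dagger\mathsf x=0$, then also
$$
g\Big(\frac{\mathcal L_n-nC}{\sqrt n}\Big)U^{\otimes n}\in\mathfrak T\quad\text{has symbol}\quad g\big(X(\mathsf x\nu^{1/2})\big)\Omega.\tag{8}
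$$

To prove (8), note that $(e^{is(\mathcal L-C)/\sqrt n}U)^{\otimes n}$ is elementary, with $F=is\mathsf x$ and $U^\dagger F'=-s^2\mathsf x^\dagger\mathsf x/2$. Its symbol is $W(s\mathsf x\nu^{1/2})\Omega$. These isometries are Lipschitz in $s$ uniformly in $n$, because $U^\dagger\mathsf x=0$ implies $\|(\mathcal L_n-nC)U^{\otimes n}\|\le\sqrt n\|\mathsf x\|$. The Fourier integral for $g$ is thus a limit of Riemann sums, uniformly in $n$. The same argument gives (7), with $F=0$, $F'=is\mathcal L(U)$ and Lipschitz constant $\|\mathcal L(U)\|$.

### C. Constructing the smoothed channel

Let $S$ be a Hermitian operator on $\Gamma(\mathfrak h)$ with spectrum in $(0,1)$, and let $\eta\in\Gamma(\mathfrak h)$. We call $(S,\eta)$ a *certificate* if
$$
\langle\eta,S^{-1}\eta\rangle<1,\qquad\langle\Omega-\eta,(1-S)^{-1}(\Omega-\eta)\rangle<\varepsilon.\tag{9}
$$
Both expressions are jointly convex, so certificates form a convex set.

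> **Lemma 7.** Let $r>r_\varepsilon$ in a Gaussian model. There are linear combinations $Z=Z^\dagger$, $a$, $a^0$ of the operators $W(k)$, $k\in\mathcal K$, and a function $g\in C_c^\infty((-\infty,r))$ with the following property. For $S=(1+e^Z)^{-1}$, both $(S,a\,g(X)\Omega)$ and $(S,a^0\Omega)$ are certificates.

**Proof.** Choose $r_0\in(r_\varepsilon,r)$ and write $P=P_{r_0}$. Then $\Lambda(r_0)<\varepsilon$, by Theorem 3 or directly if $V=0$. Take a minimiser $(S_0,\xi,\zeta)$ of (5). For the pair
$$
\Big(\frac{S_0+\delta}{1+2\delta},\ \sqrt{S_0}\,\xi\Big)
$$
the expressions in (9) are at most $1+2\delta$ and $(1+2\delta)\Lambda(r_0)$. Mix it with $(\frac12,0)$, giving the latter weight $3\delta$. For small $\delta$ this yields a certificate with $S\in\mathcal M'$ and $\eta=P\eta$.

If a projection commutes with $S$ and fixes $\Omega$, applying it to $\eta$ preserves (9). Projecting onto $\overline{\mathcal M'\Omega}$ gives a certificate with its vector in that space. Projecting onto $\overline{\mathcal M'P\Omega}\oplus\overline{\mathcal M'P^\perp\Omega}$ gives one with its vector in $\overline{\mathcal M'P\Omega}$.

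Approximate these vectors by $a^0\Omega$ and $a\,g(X)\Omega$, respectively. By Kaplansky's density theorem, $\log(S^{-1}-1)$ is a strong limit of a bounded net of Hermitian combinations $Z$. The strict inequalities (9) survive these approximations. ∎

> **Proposition 8.** Suppose $r>r_\varepsilon(\nu)$ for all $\nu\in\mathcal O$. Then there is $\varepsilon'<\varepsilon$ such that
> $$I_{\max}^{\varepsilon'}(\mathcal N^{\otimes n})\le nC+\sqrt n\,r+O(1).$$
> In the state case, the same bound holds for $D_{\max}^{\varepsilon'}(\rho^{\otimes n}\|\sigma^{\otimes n})$.

**Proof.** Call $T\in\mathfrak T$ *admissible* if
$$
\mathcal T_{T_n}\le\kappa\,e^{nC+\sqrt nr}\,\mathcal R_{\tau_n}
$$
for some constant $\kappa$ and states $\tau_n$. In the state case we require $\tau_n=\sigma^{\otimes n}$. Admissible sequences form a vector space, since $\mathcal T_{Y+Y'}\le2\mathcal T_Y+2\mathcal T_{Y'}$. They are stable under multipliers and under the right multiplications in (R2).

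*Step 1: for each $\nu\notin\mathcal O$, some admissible $T$ has $T(\nu)=\Omega$.* Mix $\nu$ with a fraction $\delta$ of the maximally mixed state to obtain $\nu_\delta$. Let $K_A,K_B,K_E$ be the negative logarithms of $\nu_\delta$, $\mathcal N\nu_\delta$ and $\mathcal N^c\nu_\delta$. Since $D(\nu\|\nu_\delta)\le-\log(1-\delta)$, data processing shows that $m(\nu)\to I(\nu)<C$ as $\delta\to0$. Fix a small $\delta$, and choose $g\in C_c^\infty((-\infty,C))$ with $g(m(\nu))=1$. The sequence (7) is admissible by Lemma 5.

*Step 2: certificates on one fibre of $\mathcal N^c$.* Fix $\gamma\in\mathcal N^c(\mathcal D)$. The fibre over $\gamma$ contains at most one point of $\mathcal O$, because $I$ is strictly concave on it. We construct a Hermitian multiplier $S^\gamma$ whose symbol has spectrum in a fixed compact subinterval of $(0,1)$. For every $\nu$ in the fibre, there will be an admissible $T^\nu$ such that $(S^\gamma(\nu),T^\nu(\nu))$ is a certificate.

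If the fibre misses $\mathcal O$, take a constant $S^\gamma=s\in(1-\varepsilon,1)$. The pair $(s,s\Omega)$ is a certificate, and Step 1 supplies $T^\nu$.

If the fibre contains $\nu_0\in\mathcal O$, apply Lemma 7 to the model of $\nu_0$. By (R1) and (R3), the operators $S,a,a^0$ are the values at $\nu_0$ of symbols of multipliers $S^\gamma,a,a^0$. For $T^{\nu_0}$, apply $a$ to the sequence (8) built from Lemma 1(c). It is admissible by Lemma 5.

At any other $\nu$ in the fibre, apply $a^0$ to the sequence of Step 1. The resulting pair is $(S^\gamma(\nu),a^0(\nu)\Omega)$. Its values in (9) depend only on the inner products
$$
\langle hU\nu^{1/2},h'U\nu^{1/2}\rangle=\operatorname{Tr}\gamma hh'.
$$
They therefore equal the values at $\nu_0$, and the pair is a certificate.

*Step 3: gluing.* Each pair $(S^\gamma,T^\nu)$ remains a certificate near $\nu$. A partition of unity on the compact fibre gives a finite combination $\eta^\gamma$ of admissible symbols, with continuous real coefficients, such that $(S^\gamma,\eta^\gamma)$ is a certificate on the whole fibre. The set where it fails is compact. Hence it is a certificate on all fibres over a neighbourhood of $\gamma$.

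Choose finitely many such neighbourhoods covering $\mathcal N^c(\mathcal D)$, with a subordinate partition of unity $\vartheta_j$. By convexity,
$$
S(\nu)=\sum_j\vartheta_j(\mathcal N^c\nu)\,S^{\gamma_j}(\nu),\qquad\eta(\nu)=\sum_j\vartheta_j(\mathcal N^c\nu)\,\eta^{\gamma_j}(\nu)
$$
is a certificate at every $\nu$. By compactness, (9) holds with a uniform margin.

The Stone–Weierstrass theorem lets us replace all scalar coefficients by uniformly close real combinations of the exponentials in (R2), while preserving (9). Then $\eta$ is the symbol of an admissible sequence $T_n$. Using symmetrised products, $S$ is the symbol of a Hermitian multiplier $S_n$. By (R3), we may truncate the spectrum of $S_n$ to a compact subinterval of $(0,1)$ without changing its symbol.

*Step 4: the channel.* Put
$$
Y_n=S_n^{-1/2}T_n,\qquad Y_n'=(1-S_n)^{-1/2}(U^{\otimes n}-T_n).
$$
By Lemma 6 and (9), there is $\varepsilon'<\varepsilon$ with $\|Y_n\|\le1$ and $\|Y'_n\|^2\le\varepsilon'$ for large $n$. We have $U^{\otimes n}=\sqrt{S_n}Y_n+\sqrt{1-S_n}Y'_n$, where $S_n$ acts only on $E^n$. As in Lemma 4, this implies
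$$
\mathcal N^{\otimes n}\le\mathcal T_{Y_n}+\mathcal T_{Y'_n}.
$$
The sequence $Y_n$ is admissible, with some $\kappa$ and $\tau_n$. The channel
$$
\mathcal N'_n=\mathcal T_{Y_n}+\operatorname{Tr}[(1-Y_n^\dagger Y_n)\,\cdot\,]\,\tau_n
$$
is therefore dominated by $(\kappa e^{nC+\sqrt nr}+1)\mathcal R_{\tau_n}$. Since $\mathcal N^{\otimes n}-\mathcal N'_n\le\mathcal T_{Y'_n}$, its error is at most $\varepsilon'$. The added $1$ is harmless: if $C=0$, then all $x_\nu$ vanish and $r>0$. ∎

## VI. Converse

> **Proposition 9.** Let $\nu\in\mathcal O$, and suppose that $I_{\max}^\varepsilon(\mathcal N^{\otimes n})\le nC+\sqrt n\,r$ for infinitely many $n$. In the state case, suppose this of $D_{\max}^\varepsilon(\rho^{\otimes n}\|\sigma^{\otimes n})$ instead. Then the model of $\nu$ has $\Lambda(r)\le\varepsilon$.

**Proof.** By Lemma 1(b), restricting $A$ to $\operatorname{supp}\nu$ and $E$ to $\operatorname{supp}\rho_E$ does not change $\mathcal K_\nu$ or $x_\nu$. So assume $\nu>0$ and $\rho_E>0$.

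*Step 1: reduction to a product reference state.* Let $\mathcal N'_n\le\lambda_n\mathcal R_{\tau_n}$ be feasible, with $\lambda_n=e^{nC+\sqrt nr}$. The semidefinite program for the diamond norm [21] gives a completely positive $\mathcal Q_n\ge\mathcal N^{\otimes n}-\mathcal N'_n$ with $\mathcal Q_n^\dagger(1)\le\varepsilon1$.

In the channel case, let $G_n$ be the geometric mean $\sigma^{\otimes n}\,\#\,(\sigma^{\otimes n}+\tau_n/n)^{-1}$. By the proof of [1, Theorem 5],
$$
0\le G_n\le1,\qquad G_n\tau_nG_n\le n\sigma^{\otimes n},\qquad\operatorname{Tr}\sigma^{\otimes n}(1-G_n^2)\le1/n.\tag{10}
$$
In the state case put $G_n=1$. Apply $\mathcal N'_n$ and $\mathcal Q_n$ to the purification of $\nu^{\otimes n}$, and conjugate by $G_n$. This gives positive operators $\varphi_n,\chi_n$ on $B^nR^n$ with
$$
\begin{gathered}
G_n\rho_{BR}^{\otimes n}G_n\le\varphi_n+\chi_n,\qquad\varphi_n\le n\lambda_n(\sigma\otimes\rho_R)^{\otimes n},\\
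\operatorname{Tr}_{B^n}\varphi_n\le\rho_R^{\otimes n},\qquad\operatorname{Tr}_{B^n}\chi_n\le\varepsilon\rho_R^{\otimes n}.
\end{gathered}\tag{11}
$$
By the gentle measurement lemma, $\|G_n\rho_{BR}^{\otimes n}G_n-\rho_{BR}^{\otimes n}\|_1\to0$.

*Step 2: the Gaussian limit.* For Hermitian $b$ on $BR$ with mean zero in $\psi$, put $w_n(b)=(e^{ib/\sqrt n})^{\otimes n}$. Expanding one copy to order $1/n$ gives the central limit theorem
$$
\operatorname{Tr}\rho_{BR}^{\otimes n}\,w_n(b_1)\cdots w_n(b_k)\longrightarrow\langle\Omega,W(b_1\psi)\cdots W(b_k\psi)\Omega\rangle\tag{12}
$$
in $\Gamma(\psi^\perp)$.

Let $\Pi$ project onto $\ker\rho_{BR}$. For $g(t)=\int\hat g(s)e^{ist}ds$ in $C_c^\infty((r,\infty))$, define
$$
u_n(s)=e^{-isC/\sqrt n}(\sigma\otimes\rho_R)^{-is/\sqrt n}(\rho_{BR}+\Pi/n)^{is/\sqrt n},\qquad y_n(g)=\int\hat g(s)\,u_n(s)^{\otimes n}ds .
$$
Each $u_n(s)$ is a product of two exponentials of centred observables and a unitary $1+O(n^{-1/2}\log n)\Pi$. Inside a one-copy moment, this last factor stands between vectors $\psi+O(n^{-1/2})$, and $\Pi\psi=0$. Omitting it changes the moment by $o(1/n)$.

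The Weyl operators of the other two factors multiply to $W(sx_\nu)$. No phase appears, because $\log\rho_{BR}$ commutes with $\rho_{BR}$. By dominated convergence, (12) thus extends to words containing $y_n(g)$ and its adjoint, with $y_n(g)$ corresponding to $g(X)$.

Write the spectral decompositions $(\sigma\otimes\rho_R)^{\otimes n}=\sum_ja_jQ_j$ and $(\rho_{BR}+\Pi/n)^{\otimes n}=\sum_la'_lQ'_l$. With $r'=\min\operatorname{supp}g>r$,
$$
\operatorname{Tr}(\sigma\otimes\rho_R)^{\otimes n}y_ny_n^\dagger=\sum_{j,l}a_j\Big|g\Big(\frac{\log(a'_l/a_j)-nC}{\sqrt n}\Big)\Big|^2\operatorname{Tr}Q_jQ'_l\le\|g\|_\infty^2\,e^{-nC-\sqrt nr'}e^{\operatorname{Tr}\Pi}.
$$
By (11), $\operatorname{Tr}\varphi_ny_ny_n^\dagger\to0$.

Let $\mathfrak A$ be the C\*-algebra generated by the sequences $w_n(b)$ and $y_n(g)$. Since $\rho_E>0$, the vectors $b\psi$ span $\psi^\perp$ over $\mathbb C$. By (F2), the GNS representation $\pi$ of the limiting state acts on $\Gamma(\psi^\perp)$. It generates $\mathcal M_{BR}=\{W(b\psi)\}''$.

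Take the limits of $\varphi_n$ and $\chi_n$ on $\mathfrak A$ along a free ultrafilter on the given values of $n$. Pass to normal parts using (F3). We obtain positive normal functionals on $\mathcal M_{BR}$ such that
$$
\omega\le\varphi+\chi,\qquad\varphi(P_r^\perp)=0,\qquad\varphi(\pi a)\le\omega(\pi a),\qquad\chi(\pi a)\le\varepsilon\,\omega(\pi a).\tag{13}
$$
The last two inequalities hold for every positive $a\in\mathfrak A$ that acts only on $R^n$.

*Step 3: simulating the algebra $\mathcal M$.* Decompose $\psi^\perp=\mathfrak h\oplus\mathfrak h_{\rm in}$, where $\mathfrak h_{\rm in}=(UA\otimes R)\cap\psi^\perp$. Write $\Gamma_{\rm in}=\Gamma(\mathfrak h_{\rm in})$.

We first show that $f\in\psi^\perp$ has the form $b\psi$ if $\operatorname{Im}\langle h\psi,f\rangle=0$ for all Hermitian $h$ on $E$. View $\psi$ and $f$ as matrices from $E$ to $BR$. The condition says that $f^\dagger\psi$ is Hermitian. With $\psi^+=(\psi^\dagger\psi)^{-1}\psi^\dagger$, the operator
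$$
b=f\psi^++(f\psi^+)^\dagger-(\psi^+)^\dagger f^\dagger\psi\,\psi^+
$$
is Hermitian, has mean zero, and satisfies $b\psi=f$.

Now let $f\in\mathcal K_\nu'\subseteq\mathfrak h$. The $\mathfrak h_{\rm in}$-component of $h\psi$ vanishes exactly when $U^\dagger hU$ is scalar. In that case $\operatorname{Im}\langle h\psi,f\rangle=0$. So this real functional of $h$ depends only on that component, and there is $f^\sharp\in\mathfrak h_{\rm in}$ with $\operatorname{Im}\langle h\psi,f+f^\sharp\rangle=0$ for all $h$. Choose $f^\sharp$ of least norm. Then $f\mapsto f^\sharp$ is real-linear, $x_\nu^\sharp=0$, and $W(f)\otimes W(f^\sharp)\in\mathcal M_{BR}$.

Adjoin the conjugate space $\overline{\Gamma_{\rm in}}$. The unitaries $W(f^\sharp)\otimes\overline{W(f^\sharp)}$ form a continuous representation of the additive group $\mathcal K'_\nu$. By Stone's theorem they equal $\int e^{-2i\operatorname{Im}\langle f,z\rangle}d\mathsf E(z)$ for a spectral measure $\mathsf E$ on $i\mathcal K'_\nu$. Put
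$$
\mathsf D=\int W(z)\otimes d\mathsf E(z),\qquad\Theta(m)=\mathsf D^\dagger(m\otimes1)\mathsf D .
$$
By (1), $\Theta(W(f))=W(f)\otimes W(f^\sharp)\otimes\overline{W(f^\sharp)}$. Thus $\Theta$ is a normal unital homomorphism from $\mathcal M$ into $\mathcal M_{BR}\,\bar\otimes\,\mathcal B(\overline{\Gamma_{\rm in}})$, and $\Theta(P_r)=P_r\otimes1$.

*Step 4: squeezing the input.* Let $\Xi_\beta\in\Gamma_{\rm in}\otimes\overline{\Gamma_{\rm in}}$ be the canonical purification of the thermal state of the number operator at inverse temperature $\beta$. Then
$$
\langle\Xi_\beta,W(f^\sharp)\otimes\overline{W(f^\sharp)}\,\Xi_\beta\rangle=e^{-\|f^\sharp\|^2\tanh(\beta/4)} .
$$
As $\beta\to0$, the distribution of $\mathsf E$ in $\Xi_\beta$ therefore concentrates at zero. Hence $\|(\mathsf D-1)(\Omega\otimes\Xi_\beta)\|\to0$.

The vectors $b\psi$, with $b$ Hermitian and centred on $R$, span $\mathfrak h_{\rm in}$ over $\mathbb C$. Fix $\delta>0$. By (F2), we can approximate $\Omega\otimes\Xi_\beta$ by $c\,\Omega$, where $c=\sum_lW(b_l\psi)\otimes|v_l\rangle$ is a finite sum with such $b_l$ and with $v_l\in\overline{\Gamma_{\rm in}}$. We may arrange that
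$$
\|c\,\Omega\|=1,\qquad\|(\mathsf D-1)c\,\Omega\|\le\delta.
$$

The map $\Psi(m)=c^\dagger\Theta(m)c$ from $\mathcal M$ to $\mathcal M_{BR}$ is normal and positive. Since $c$ acts trivially on $\Gamma(\mathfrak h)$, we have $\|\omega\circ\Psi-\omega\|\le2\delta$ and $\Psi(P_r^\perp)=P_r^\perp c^\dagger c$. Moreover, $c^\dagger c=\pi(a)$ for a positive sequence $a$ acting on $R^n$. Now (13) gives
$$
\omega\circ\Psi\le\varphi\circ\Psi+\chi\circ\Psi,\qquad\varphi(\Psi(1))\le1,\qquad\varphi(\Psi(P_r^\perp))=0,\qquad\chi(\Psi(1))\le\varepsilon .
$$
By (4), $\Lambda(r)\le\varepsilon+2\delta$. Let $\delta\to0$. ∎

Propositions 8 and 9 together prove Theorem 2.

## VII. Consequences

### A. The quantum reverse Shannon theorem

In an entanglement-assisted simulation, the sender measures the input together with her part of an arbitrary shared state and announces one of $m$ outcomes. The receiver then applies a channel to his part. Let $\operatorname{Sim}^\varepsilon(\mathcal N)$ be the least $\log m$ for which the resulting channel $\mathcal N'$ satisfies $\frac12\|\mathcal N-\mathcal N'\|_\diamond\le\varepsilon$.

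> **Corollary 10.** For every finite-dimensional channel and every fixed $\varepsilon\in(0,1)$,
> $$\operatorname{Sim}^\varepsilon(\mathcal N^{\otimes n})=nC+\sqrt n\,\sup_{\nu\in\mathcal O}r_\varepsilon(\nu)+o(\sqrt n).$$

One-shot comparisons of the required kind are known from convex splitting [22, 23]; see also [9, 12]. We include a direct argument.

**Proof.** The completely positive map belonging to one message is dominated by a replacement channel, namely the one obtained by always sending that message. Summing over messages gives $I_{\max}^\varepsilon\le\operatorname{Sim}^\varepsilon$.

Conversely, let $\mathcal N'\le\lambda\mathcal R_\tau$, and let $|\tau\rangle_{B\bar B}$ purify $\tau$. The domination gives an operator $O$ on $A\bar B$, with $O^\dagger O\le\lambda$, such that $O(1_A\otimes|\tau\rangle)$ is a Stinespring isometry of $\mathcal N'$.

Share $m$ copies of $|\tau\rangle$. Put $\iota=1_A\otimes|\tau\rangle^{\otimes m}$ and $\mathsf O=m^{-1/2}\sum_j|j\rangle\otimes O_j$, where $O_j$ acts on $A\bar B_j$. Applying $\mathsf O\iota$, announcing $j$ and outputting $B_j$ gives exactly $\mathcal N'$.

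Each $O_j^\dagger O_j-1$ has zero partial expectation in the $j$th copy of $|\tau\rangle$. The cross terms therefore vanish, and $\|(\mathsf O^\dagger\mathsf O-1)\iota\|^2\le\lambda/m$. Write $\mathsf O=\mathsf W|\mathsf O|$ with $\mathsf W$ an isometry, enlarging the sender's output space if necessary. Since $|\sqrt t-1|\le|t-1|$, we get $\|(\mathsf W-\mathsf O)\iota\|\le\sqrt{\lambda/m}$.

Using $\mathsf W$ thus simulates $\mathcal N'$ with error at most $\sqrt{\lambda/m}$. Apply this to Proposition 8, with $m=\lceil\lambda/(\varepsilon-\varepsilon')^2\rceil$. ∎

### B. Which law applies

> **Proposition 11.** Let $\nu\in\mathcal O$.
>
> (a) $J_\nu=0$ if and only if $\rho_{BR}$ commutes with $\sigma\otimes\rho_R$.
>
> (b) If $\mathcal N$ is an extreme point of the set of channels, then $J_\nu=V_\nu$.
>
> (c) If the Choi matrix of $\mathcal N$ has full rank and $V_\nu>0$, then $J_\nu<V_\nu$.
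>
> (d) In the state case, with $\rho=\sum_ip_i|i\rangle\langle i|$,
> $$J=\frac12\sum_{p_i+p_j>0}\frac{(p_i-p_j)^2}{p_i+p_j}\,|\langle i|\log\sigma|j\rangle|^2 .$$

**Proof.** (a) If $L\psi=h\psi$, then $L\rho_{BR}$ is Hermitian, which gives the commutation. Conversely, a Schmidt decomposition in a common eigenbasis gives a Hermitian $h$ on $\operatorname{supp}\rho_E$ with $L\psi=h\psi$. Then $U^\dagger hU\nu^{1/2}=U^\dagger x_\nu=0$, and Lemma 1(b) gives $U^\dagger hU=0$.

(b) For a minimal dilation, Choi's extremality criterion [24] says that $h\mapsto U^\dagger hU$ is injective. Hence $\mathcal K_\nu=0$.

(c) Suppose $J_\nu=V_\nu$. Then $\langle h\psi,L\psi\rangle$ depends only on $U^\dagger hU$. It therefore equals $\langle h\psi,b\psi\rangle$ for some Hermitian $b$ on $R$. Since $\rho_{BR}>0$, this forces $L=b$. Then $x_\nu$ lies in $UA\otimes R$ and is also orthogonal to it, so $x_\nu=0$.

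(d) We minimise $\|L\sqrt\rho-\sqrt\rho\,h\|_2^2$ entry by entry. The diagonal choice $h_{ii}=L_{ii}$ costs nothing and has mean zero. A pair $i<j$ contributes
$$
|L_{ij}\sqrt{p_j}-\sqrt{p_i}h_{ij}|^2+|L_{ij}\sqrt{p_i}-\sqrt{p_j}h_{ij}|^2,
$$
whose minimum is $|L_{ij}|^2(p_i-p_j)^2/(p_i+p_j)$. ∎

For every non-commuting pair with finite relative entropy, and every $\varepsilon\in(0,1)$, the gap between $D_{\max}^\varepsilon$ and $D_H^{1-\varepsilon}$ on $n$ copies therefore has exact order $\sqrt n$. If $\rho$ also has full rank, the same holds for the gap between $D_H^{1-\varepsilon^2}$ and $D_{\max}^\varepsilon$. For such pairs, neither of the trace-distance bounds of [1] is tight at second order.

As an example, let $\rho=(1+a\mathsf X)/2$ and $\sigma\propto e^{-\beta\mathsf Z}$, where $\mathsf X,\mathsf Z$ are Pauli matrices and $|a|<1$. Then
$$
V=\beta^2+(1-a^2)\operatorname{artanh}^2a,\qquad J=a^2\beta^2 .
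$$
So $V$ does not determine the second-order term, even for qubits.

### C. Rényi divergences and conditional min-entropy

Let $\widetilde D_\alpha^\varepsilon$ be the minimum of the sandwiched Rényi divergence over the normalised trace-distance ball. Let $H_{\min}^\varepsilon(A|B)_\rho=-\inf_\tau D_{\max}^\varepsilon(\rho_{AB}\|1_A\otimes\tau_B)$.

> **Corollary 12.** Fix $\varepsilon\in(0,1)$. For fixed $\alpha>1$, the divergence $\widetilde D_\alpha^\varepsilon$ has the same expansion as $D_{\max}^\varepsilon$ in Theorem 2. For every finite-dimensional $\rho_{AB}$,
> $$H_{\min}^\varepsilon(A^n|B^n)_{\rho^{\otimes n}}=nH(A|B)_\rho-\sqrt n\,r_\varepsilon+o(\sqrt n),$$
> where $r_\varepsilon$ belongs to the pair $(\rho_{AB},\,1_A/|A|\otimes\rho_B)$.

**Proof.** By Theorem 3, $r_\varepsilon$ is continuous in $\varepsilon$. The triangle inequality and [1, Corollary 14] give
$$
D_{\max}^{\varepsilon+\delta}-\frac1{\alpha-1}\log\frac1{\delta^2}\le\widetilde D_\alpha^\varepsilon\le D_{\max}^\varepsilon ,
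$$
which proves the first claim.

For the second, the choice $\tau=\rho_B^{\otimes n}$ gives the lower bound. For the upper bound, restrict $B$ to $\operatorname{supp}\rho_B$ and take any feasible $\rho'\le\lambda1\otimes\tau$. Apply (10) with $\sigma=\rho_B$. Then
$$
G_n\rho'G_n\le n\lambda\,1\otimes\rho_B^{\otimes n},\qquad\operatorname{Tr}(\rho^{\otimes n}-G_n\rho'G_n)_+\le\varepsilon+o(1).
$$
Use Theorem 2 with subnormalised smoothing at error $\varepsilon+\delta$, and let $\delta\to0$. ∎

## Appendix: Capacity-achieving inputs

**Proof of Lemma 1.** For $\theta\in\mathcal D$, put
$$
f(\theta)=H(\theta)-H(\mathcal N^c\theta)-\operatorname{Tr}\mathcal N(\theta)\log\sigma .
$$
We first show that $\sigma>0$ and that $\nu$ maximises $f$, with value $C$. This is immediate in the state case.

In the channel case, $H(\theta)-H(\mathcal N^c\theta)$ is the conditional entropy $H(B|E)$, so it is concave. Put $\nu_t=(1-t)\nu+t\theta$. Concavity and the Gibbs inequality give
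$$
C\ge I(\nu_t)\ge(1-t)C+t\big[I(\theta)+D(\mathcal N\theta\|\mathcal N\nu_t)\big].
$$
Let $t\to0$ and use lower semicontinuity. We obtain $I(\theta)+D(\mathcal N\theta\|\sigma)\le C$ for every $\theta$. This proves (a) and $f\le C$.

We prove (b) and (c) for any isometry, any $\sigma>0$ and any maximiser $\nu$ of $f$, by induction on $\dim A$. Put $A_0=\operatorname{supp}\nu$ and $E_0=\operatorname{supp}\rho_E$.

Take a pure state $\theta$ on $A_0^\perp$, and let $w$ be the weight of $\mathcal N^c(\theta)$ on $E_0^\perp$. Then
$$
H(\nu_t)=H(\nu)+t\log\tfrac1t+O(t),\qquad H(\mathcal N^c\nu_t)\le H(\rho_E)+wt\log\tfrac1t+O(t).
$$
The second estimate is the Gibbs inequality. Its reference state is $(1-t)\rho_E$ plus $t$ times the maximally mixed state on $E_0^\perp$, or $\rho_E$ if $E_0=E$. Maximality of $\nu$ forces $w=1$, which proves (b).

Thus $U=U_0\oplus U_1$, with $U_0:A_0\to BE_0$ and $U_1:A_0^\perp\to BE_0^\perp$. On states supported in $A_0$, the function $f$ is differentiable at $\nu$, so its gradient there is scalar:
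$$
U_0^\dagger(\log\rho_E-\log\sigma)U_0-\log\nu=C\,1_{A_0}.
$$
The scalar is identified by taking the expectation in $\nu$. If $A_0=A$, the choices $K_A=-\log\nu$ and $K_E=-\log\rho_E$ prove (c).

Otherwise, let $C_1\le C$ be the maximum of $f$ on $A_0^\perp$. The induction hypothesis for $U_1$ gives $K_A^1$ and $K_E^1$. Set
$$
K_A=(-\log\nu)\oplus(K_A^1+C-C_1),\qquad K_E=(-\log\rho_E)\oplus K_E^1 .
$$
The conditions in (c) hold on each block. The off-diagonal blocks of $U^\dagger\mathsf x$ vanish because the two blocks have orthogonal supports in $E$. ∎
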